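# Second-Order Secrecy Losses for the Gaussian Vector Multiple Access Wiretap Channels with Confidential and Open Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the Gaussian vector multiple access wiretap channel with confidential and open messages at high power $P$, for almost every constant and globally known channel. User $k$ has $T_k$ antennas, $N=\sum_kT_k$, and the receiver (Bob) and the eavesdropper (Eve) have $B$ and $E$ antennas. Suppose that $\max_kT_k\le B<N$, and that either $E(N-E)>N\max_kT_k$, or all $T_k=1$ and $2\le E\le N-2$. We show that the largest sum secrecy rate compatible with a total rate within a fixed positive constant of the sum capacity is
$$\frac{B(N-E)}{N}\log P-\Theta\big((\log P)^{D/(D+1)}\big),\qquad D=E(N-E)-\sum_kT_k^2+1 .$$
When every user has $E$ antennas and $B$ satisfies the condition just imposed on $E$, we also find the exact order of the second term of the secrecy sum capacity. When both $B$ and $E$ satisfy that condition, we bound this term between two different powers of $\log P$. The converses hold for all codes. In these cases no finite log-determinant formula approximates the capacity within a bounded gap.

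## I. Introduction

Whatever the users of a wireless uplink send to the base station can also be overheard. Wyner [1] and Csiszár and Körner [2] showed that coding alone can keep a message from an eavesdropper. Tekin and Yener [3] studied the multiple access wiretap (MAC-WT) channel in which each user also has an open message, which Bob must decode but which need not be hidden.

Xu, Yang, Wong and Caire [4] corrected the region of [3], extended it to the Gaussian vector (GV) channel, and designed precoders for the sum secrecy rate. They observed that in their scheme the open messages fill the rate that secrecy leaves unused. The region was later enlarged in [5]. These are inner bounds, and they leave open how much secrecy is possible, with or without the requirement that the channel be fully used.

The high-power literature concerns mainly the coefficient of $\log P$, or pre-log. With one antenna at every node, the secure pre-log $(K-1)/K$ was achieved in [6] by real interference alignment [7]. Xie and Ulukus [8] found the optimum $K(K-1)/(K(K-1)+1)$. The case of two users, each with as many antennas as Bob, was solved in [9], and finite-power achievable rates for the scalar channel were given in [10]. A pre-log determines capacity only up to $o(\log P)$. For the X channel this error can be replaced by a constant outside an outage set [11], and one may hope for the same here.

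Two lines of work suggest otherwise. Li and Özgür [12] bounded the speed at which linear alignment schemes approach the optimal pre-log of the interference channel. In additive combinatorics, Conlon and Lim [13] proved that $|A+\lambda A|\ge e^{c\sqrt{\log|A|}}|A|$ for finite sets $A$ and transcendental $\lambda$, matching a construction of Konyagin and Łaba [14]. Neither result applies to arbitrary codes over a noisy matrix channel.

This paper determines the size of the loss behind the pre-log. All results are for almost every channel, under the antenna conditions of Section II, which require $K\ge4$ users. The contributions are as follows.

- We find the largest sum secrecy rate near the sum capacity, including the exact order of its second term. The exponent is set by the number of parameters of Eve's channel that no change of basis can remove.

- When each user has as many antennas as Eve, we do the same for the secrecy sum capacity. Here the exponent is set by Bob's channel. When both receivers satisfy the antenna condition, the two parameter counts add in the converse, but our upper and lower exponents do not match.

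- We prove two entropy inequalities whose constants do not depend on the block length. The first shows that nearly aligned signals are nearly invariant under certain transcendental scalars. The second extends this invariance to polynomials in these scalars, at a cost linear in the degree and logarithmic height.

Section II gives the model and the main results. Sections III and IV state the tools for the converse and for achievability. Examples follow in Section V and conclusions in Section VI. Proofs are in the appendices.

*Notations:* Logarithms are base 2. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ may depend on the channel and on fixed scalars and matrices, but not on $P$, the block length $n$, or the code. We take $P$ sufficiently large. A *product subspace* of $\mathbb C^N$ has the form $\bigoplus_k\mathcal S_k$ with $\mathcal S_k\subseteq\mathbb C^{T_k}$. The *size* of an integer polynomial $p$ is $1+\deg p+\log\|p\|_1$, where $\|p\|_1$ is the sum of the moduli of its coefficients. A rational map is *dominant* if its image is dense. Such a map pulls null sets back to null sets and sends sets of full measure to sets of full measure.

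## II. GV MAC-WT Channel

### A. Channel Model

As in [4], the outputs at Bob and Eve are
$$\mathbf Y=\mathbf H\mathbf X+\mathbf N_{\rm B},\qquad \mathbf Z=\mathbf G\mathbf X+\mathbf N_{\rm E}.$$
Here $\mathbf X\in\mathbb C^N$ stacks the inputs $\mathbf X_k\in\mathbb C^{T_k}$. The matrices $\mathbf H=[\mathbf H_1,\dots,\mathbf H_K]\in\mathbb C^{B\times N}$ and $\mathbf G=[\mathbf G_1,\dots,\mathbf G_K]\in\mathbb C^{E\times N}$ are constant and known to all. The noises are white complex Gaussian with fixed variances. Every codeword has energy at most $nP$.

User $k$ encodes a confidential message $M_k^{\rm s}$ and an open message $M_k^{\rm o}$ using private randomness. All messages are independent and uniform. A rate tuple is achievable if the probability that Bob errs on any message and the leakage rate $I(M^{\rm s};\mathbf Z^n)/n$ can both be made arbitrarily small as $n\to\infty$.

Let $R^{\rm s}$ be the sum of the confidential rates and $R$ the sum of all rates. Let $C_{\rm sum}(P)$ be the sum capacity without secrecy, which is $B\log P+O(1)$ when $\mathbf H$ has rank $B$. For fixed $\eta>0$, define
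$$C^{\rm s}(P)=\sup R^{\rm s},\qquad C^{\rm s}_\eta(P)=\sup\{R^{\rm s}:R\ge C_{\rm sum}(P)-\eta\},$$
where both suprema are over achievable tuples.

### B. Main Results

Let $T=\max_kT_k$. Call an integer $m$ with $1\le m<N$ *admissible* if $T=1$ or $m(N-m)>TN$. Put
$$D_m=m(N-m)-\sum_kT_k^2+1,\qquad \Lambda_D=(\log P)^{D/(D+1)} .$$
If $T=1$, then $D_m=(m-1)(K-m-1)$. If $T\ge2$ and $m$ is admissible, then $D_m\ge2$. For $E<N$, define $d$ by
$$\frac1d=\frac1B+\frac1{N-E}-\frac1N .$$

**Theorem 1.** *Let $E$ be admissible, $D_E\ge1$, and $T\le B<N$. For almost every $(\mathbf H,\mathbf G)$ and every $\eta>0$,*
$$C_\eta^{\rm s}(P)=\frac{B(N-E)}N\log P-\Theta(\Lambda_{D_E}).$$

**Theorem 2.** *Let $T_1=\dots=T_K=E$, and let $B$ be admissible with $D_B\ge1$. For almost every $(\mathbf H,\mathbf G)$,*
$$C^{\rm s}(P)=d\log P-\Theta(\Lambda_{D_B}).$$

**Theorem 3.** *Let $B$ and $E$ be admissible. For almost every $(\mathbf H,\mathbf G)$ the following hold.*

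*(a) If $D_E\ge1$, every achievable tuple satisfies*
$$\frac{R^{\rm s}}{N-E}+\Big(\frac1B-\frac1N\Big)R\le\log P-\Omega(\Lambda_{D_E}).\tag{1}$$

*(b) If $D_B+D_E\ge1$, then*
$$\Omega(\Lambda_{D_B+D_E})\le d\log P-C^{\rm s}(P)\le O(\Lambda_{D_B+E(N-E)}).$$

***Proof of Theorems 1–3:*** See Appendix A for the converses and Appendix B for achievability. The codes constructed there satisfy $I(M^{\rm s};\mathbf Z^n)\to0$. □

**Remark 1.** Consider a rate formed from finitely many log-determinants of polynomial expressions in a fixed number of covariance matrices. Allow rational weights, minima, maxima, and optimization under polynomial constraints. The optimized sum secrecy rates of [4] are of this kind. The exponential of such a rate is a semialgebraic function of $P$, so the rate equals $c\log P+O(1)$ for some $c$. Hence no such formula is within a bounded gap of the capacities in Theorems 1–3.

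**Remark 2.** In the scheme of [4], open messages fill the rate $I(\mathbf X;\mathbf Y)$ at no cost in secrecy. This does not carry over to the capacity region. When Theorems 1 and 3 both apply, full use of the channel lowers the secure pre-log from $d$ to the smaller value $B(N-E)/N$. Time sharing between these two points meets (1) to first order.

## III. Entropy Inequalities for Nearly Aligned Signals

Call an $m\times N$ matrix $\mathbf L=[\mathbf L_1,\dots,\mathbf L_K]$ *stable* if it has rank $m$ and $\dim\mathbf L\mathcal S>\frac mN\dim\mathcal S$ for every product subspace other than $0$ and $\mathbb C^N$. A *change of basis* replaces each $\mathbf L_k$ by $g_0\mathbf L_kg_k^{-1}$ with invertible $g_0,\dots,g_K$.

**Lemma 1.** *Let $m$ be admissible. Then $T\le\min(m,N-m)$, and:*

*(a) The matrices that are not stable lie in a proper subvariety defined over $\mathbb Q$.*

*(b) There is a matrix $\mathbf L(\lambda)$ over $\mathbb Z[\lambda_1,\dots,\lambda_{D_m}]$, with no maximal minor identically zero, whose changes of basis form a dominant family.*

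***Proof:*** See Appendix C. □

A *signal* is a random sequence of $n$ complex vectors together with some side information. It must be the sum of a sequence of expected energy $O(nP)$ and i.i.d. Gaussian noise of fixed nonsingular covariance, the noise being independent of that sequence and of the side information.

From now on, $h(V)$ is the differential entropy of $V$ given its side information, divided by $n$. Put
$$\delta(V;V')=\tfrac1nI(V';V+V'),$$
again given all side information. The two arguments, and the terms of any sum of signals, are independent copies, each with its own side information. A term $\phi V$ uses a single copy. If $h(V)$ is finite, then $\delta(V;V')=h(V+V')-h(V)$.

We use the following standard rules [15]. Data processing gives
$$\delta(V+V'';V')\le\delta(V;V'),\qquad\delta(\phi V;\phi V')\le\delta(V;V').\tag{2}$$
The identity $\delta(V;V'+V'')=\delta(V;V'')+\delta(V+V'';V')$ then gives
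$$\delta(V;V')\le\delta(V;V'+V'')\le\delta(V;V'')+\min\{\delta(V;V'),\delta(V'';V')\}.\tag{3}$$
For a fixed signal $V$, define the *cost* of a square matrix or scalar by $\langle\phi\rangle=\delta(V;\phi V)$. Then
$$\langle\phi\psi\rangle\le\langle\phi\rangle+\langle\psi\rangle,\quad\langle\phi+\psi\rangle\le\langle\phi\rangle+\langle\psi\rangle+2\langle1\rangle,\quad\langle-1\rangle\le2\langle1\rangle.\tag{4}$$
To check these, let $V_1,V_2,V_3$ be copies of $V$. The first rule follows from (3) with $V''=\phi V_1$. For the second, take $V''=\phi V_1+\psi V_2$ and use $I(V_3;V_1+V_3,V_2+V_3)\le2n\langle1\rangle$. The third follows from $h(V_1-V_2)+h(V_3)\le h(V_1+V_3)+h(V_2+V_3)$.

We also use four published results.

**F1** (Anantharam, Jog and Nair [16]). Let $\mathbf L^{(j)}$ be surjective matrices on $\mathbb C^N$ and $c_j,\alpha>0$. Suppose that $\sum_jc_j\dim\mathbf L^{(j)}\mathcal S\ge\alpha\dim\mathcal S$ for all product subspaces, with equality for $\mathbb C^N$. Then independent signals $X_k$ satisfy
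$$\sum_jc_jh(\mathbf L^{(j)}X)\ge\alpha\sum_kh(X_k)-O(1).$$
The statement in [16] is for one real letter. Complex subspaces suffice here, because by supermodularity the largest real product subspace of maximal violation is unique, and so is invariant under multiplication by $\mathrm i$. The $n$-letter form follows from the chain rule, conditioning on the side information and all past letters.

**F2** (King [17]; Derksen and Weyman [18]). If $\mathbf L$ is stable, there are $a,b\ge1$ with $aN=bm$ and $b\times a$ matrices $\mathbf R_k$ such that $[\mathbf R_1\otimes\mathbf L_1,\dots,\mathbf R_K\otimes\mathbf L_K]$ is invertible. The determinant is a polynomial in the $\mathbf R_k$, so they may be taken integral.

**F3** (Razmyslov [19]). For each $q$ there is a multilinear noncommutative polynomial with integer coefficients whose values on complex $q\times q$ matrices are scalar matrices, not all zero.

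**F4** (Amoroso [20]). For almost every $\lambda\in\mathbb C^D$ there is a constant $C$ such that $|p(\lambda)|\ge2^{-Ct^{D+1}}$ for every nonzero integer polynomial $p$ of size at most $t$.

For $D\ge1$, call $\lambda$ *typical* if it has the property in F4 and $\lambda_1\notin\mathbb R$.

**Lemma 2.** *Let $m$ be admissible, and let the $m\times N$ matrix $\mathbf L$ have algebraically independent entries. There are algebraically independent $\lambda_1,\dots,\lambda_{D_m}$ in the field $\mathbb Q(\mathbf L)$ with the following property. Suppose that $\Gamma\ge1$ and that independent signals $X_k$ satisfy*
$$h(\mathbf LX)\le\frac mN\sum_kh(X_k)+O(\Gamma).$$

*(a) For $c\in\{1,-1,\lambda_1,\dots,\lambda_{D_m}\}$, both $\delta(X_k;cX_k)$ and $\delta(\mathbf LX;c\mathbf LX)$ are $O(\Gamma)$.*

*(b) Suppose also that $\Delta\ge\Gamma$ and $\delta(\mathbf LX;\mu\mathbf LX)=O(\Delta)$ for every fixed $\mu\in\mathbb C$. Then every fixed $m'\times N$ matrix $\mathbf L'$ of rank $m'$ satisfies*
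$$h(\mathbf L'X)\le\frac{m'}N\sum_kh(X_k)+O(\Delta).$$

***Proof:*** See Appendix D. □

**Lemma 3.** *Let $V$ be a signal, $\lambda\in\mathbb C^D$ and $\Gamma\ge1$. Suppose that $\delta(V;cV)\le\Gamma$ for $c\in\{1,-1,\lambda_1,\dots,\lambda_D\}$.*

*(a) For every integer $t$ and every integer polynomial $p$ of size at most $t$,*
$$\delta(V;p(\lambda)V)\le40(D+2)\,t\,\Gamma .$$

*(b) If $\lambda$ is typical, then $\delta(V;\mu V)=O\big(\Gamma(\log P)^{1/(D+1)}\big)$ for every fixed $\mu\in\mathbb C$.*

***Proof:*** See Appendix E. □

Together, the lemmas say that signals aligned too well at one receiver must also align at the other.

## IV. Constellation and Precoder Designs

Let $\lambda\in\mathbb C^D$ with $D\ge1$, and let $\gamma$ be a second parameter vector. We take all their coordinates algebraically independent and identify polynomials with their values. Put $F=\mathbb Q(\lambda)$.

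Following the idea of [7] and [14], let $\mathcal A_t$ be the set of polynomials in $\lambda$ with degree less than $t$ in each variable and integer coefficients in $[-2^t,2^t)$. Its cardinality is $A_t=2^{(t+1)t^D}$.

Call a $B\times\nu$ matrix $\mathbf W$ over $F(\gamma)$ *spread* if its columns are independent over $F$ and
$$\dim_F(\mathbf WF^\nu\cap\mathcal L)<\frac\nu B\dim\mathcal L$$
for every subspace $\mathcal L$ of $F(\gamma)^B$ with $0<\dim\mathcal L<B$. A spread matrix has rank $B$.

**Lemma 4.** *Let $\mathbf W$ be spread. For almost every $(\lambda,\gamma)$ there are an integer $J$ and $c>0$ with the following property. For every large $t$, some $\omega\in\mathbb C^J$ with $\|\omega\|^2\le2J$ satisfies*
$$\Big\|\sum_{j=1}^J\omega_j\mathbf W\mathbf a_j\Big\|^2\ge cA_t^{-\nu J/B}\quad\text{for all nonzero }(\mathbf a_1,\dots,\mathbf a_J)\in\mathcal A_t^{\nu J}.$$

***Proof:*** See Appendix F. □

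A *design* is a finite vector $\mathbf a$ of symbols, each owned by one user and labelled confidential, open or jamming. Each user transmits a fixed linear function of its own symbols. We require matrices $\mathbf\Psi_{\rm E}$ and $\mathbf\Psi_{\rm B}$ over $\mathbb Z[\lambda]$ with the following properties.

- **(D1)** $\mathbf{GX}$ is a linear function of $\mathbf\Psi_{\rm E}\mathbf a$. The columns of $\mathbf\Psi_{\rm E}$ for the non-confidential symbols form a nonsingular square matrix.

- **(D2)** Up to a fixed invertible matrix, $\mathbf{HX}=\mathbf W\mathbf\Psi_{\rm B}\mathbf a$, and $\mathbf\Psi_{\rm B}\mathbf a$ determines all message symbols. The $B\times\nu$ matrix $\mathbf W$ is spread, or is block diagonal with $B$ copies of one spread row.

**Lemma 5.** *For almost every $(\lambda,\gamma)$, a design with $n_{\rm s}$ confidential symbols achieves*
$$R^{\rm s}=\frac{Bn_{\rm s}}\nu\log P-O(\Lambda_D)$$
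*with $I(M^{\rm s};\mathbf Z^n)\to0$. If it has no jamming symbols, it can simultaneously achieve $R\ge C_{\rm sum}(P)-\eta$.*

***Proof:*** See Appendix G. □

## V. Examples

The table lists instances of the theorems, each valid for almost every channel.

| $K$ | $T_k$ | $B$ | $E$ | Quantity | Pre-log | Exponent of $\log P$ in the loss |
|---|---|---|---|---|---|---|
| 4 | 1 | 2 | 2 | $C_\eta^{\rm s}$ | $1$ | $1/2$ |
| 4 | 1 | 2 | 2 | $C^{\rm s}$ | $4/3$ | between $2/3$ and $5/6$ |
| 4 | 1 | 2 | 1 | $C^{\rm s}$ | $12/7$ | $1/2$ |
| 5 | 2 | 5 | 5 | $C_\eta^{\rm s}$ | $5/2$ | $6/7$ |
| 8 | 4 | 16 | 4 | $C^{\rm s}$ | $224/15$ | $129/130$ |

For single-antenna users and $B<K$, the on-off optimality in [4, Lemma 6] shows that the Gaussian scheme of [4] has secure pre-log $\max(B-E,0)$. This is zero in the first two rows. Those rows also show that the loss has different orders at the two ends of the trade-off for one channel. In the last row, $C^{\rm s}(P)/\log P$ approaches its limit only at the rate $(\log P)^{-1/130}$.

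## VI. Conclusions

Under the stated antenna conditions, the secrecy rates of almost every GV MAC-WT channel fall below their pre-log prediction by a power of $\log P$. We found this power exactly near the sum capacity, and for the secrecy sum capacity when the users and Eve have equally many antennas. The exponents in Theorem 3(b) do not match, and systems with at most three users are not covered. The results are asymptotic, with channel-dependent constants that we have not evaluated.

## Appendix A: Proof of the Converses in Theorems 1–3

Assume that the entries of $(\mathbf H,\mathbf G)$ are algebraically independent, and that every algebraically independent tuple in $\mathbb Q(\mathbf H,\mathbf G)$ is typical. This holds almost everywhere, since each such tuple is the value of one of countably many dominant rational maps.

### A. Basic Bounds

Fix $P$, and take a code whose Fano and leakage terms are at most $n$. Let $X_k$ be the codeword of user $k$ plus independent white Gaussian noise of small fixed variance. Without changing the marginal channels, we can obtain $\mathbf Y^n$ and $\mathbf Z^n$ from $\mathbf HX$ and $\mathbf GX$ by adding further nonsingular Gaussian noise.

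The signal $X_k$ has no side information. Let $U_k$ be $X_k$ with the messages of user $k$ as side information. Put
$$s=\sum_kh(X_k),\quad u=\sum_kh(U_k),\quad y=h(\mathbf HX),\quad y_0=h(\mathbf HU),\quad z=h(\mathbf GX).$$
Fano's inequality and the power constraint give
$$R=s-u+O(1)=y-y_0+O(1),\qquad y\le B\log P+O(1).\tag{5}$$

Given $\mathbf Z^n$, the entropy of $\mathbf GX$ is at most that of the further noise. Given also the codewords, it is a constant per letter. Hence
$$I(M^{\rm s};\mathbf GX)\le I(M^{\rm s};\mathbf Z^n)+O(n)=O(n).\tag{6}$$
Complete $\mathbf G$ to an invertible matrix. Because of the noise in $X$, the extra coordinates have conditional entropy at least $-O(1)$. So $h(\mathbf GX|M^{\rm s})\le h(X|M^{\rm s})+O(1)=s-R^{\rm s}+O(1)$. With (6), this gives
$$R^{\rm s}\le s-z+O(1),\tag{7}$$
a vector form of the secrecy penalty of [8].

### B. Theorem 1

If $R\ge C_{\rm sum}(P)-\eta$, then (5) gives $y_0=O(1)$ and $y=B\log P+O(1)$. Since $\mathbf H_k$ is injective, we may split Bob's coordinates into the range of $\mathbf H_k$ and its orthogonal complement. The complement involves only the other users and has entropy at least $-O(1)$. Conditioning the first part on those users gives $y_0\ge h(U_k)-O(1)$. Thus $u=O(1)$ and $s=B\log P+O(1)$.

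Put $\Gamma=\frac{B(N-E)}N\log P-R^{\rm s}+C_0$. By F1 and (7),
$$-O(1)\le z-\tfrac ENs\le\Gamma-C_0+O(1).$$
So $\Gamma\ge1$ for a large constant $C_0$, and Lemma 2 applies to $\mathbf G$ and $X$. Use Lemma 2(a), then Lemma 3(b), then Lemma 2(b) with $\mathbf L'=\mathbf H$. This gives
$$B\log P\le\frac{B^2}N\log P+O\big(\Gamma(\log P)^{1/(D_E+1)}\big).$$
Since $B<N$, we conclude that $\Gamma=\Omega(\Lambda_{D_E})$.

### C. Theorems 2 and 3

Now define $\Gamma$ by setting the left side of (1) equal to $\log P-\Gamma+C_0$. By (5),
$$\Gamma-C_0=\frac{(z-\frac ENs)+(s-z-R^{\rm s})}{N-E}+\frac{(B\log P-y)+(y_0-\frac BNu)}B+O(1).\tag{8}$$
Each of the four terms in parentheses is at least $-O(1)$, by F1, (5) and (7). In Theorem 2, F1 applies to $\mathbf G$ because $\dim\mathbf G\mathcal S\ge\max_k\dim\mathcal S_k\ge\dim\mathcal S/K$. So for large $C_0$ we have $\Gamma\ge1$, and all four terms are $O(\Gamma)$. Since $R\ge R^{\rm s}$, we also have $R^{\rm s}\le d\log P+O(1)$. Consequently,
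$$y-\frac BNs\ge B\Big(1-\frac d{N-E}\Big)\log P-O(\Gamma),\qquad\text{where }d<N-E.\tag{9}$$

For Theorem 3(a), apply Lemmas 2 and 3 to $\mathbf G$ and $X$ as above. They bound the left side of (9) by $O(\Gamma(\log P)^{1/(D_E+1)})$, so $\Gamma=\Omega(\Lambda_{D_E})$.

To bound $C^{\rm s}$, regard the open messages as private randomness. Then $R=R^{\rm s}=d(\log P-\Gamma+C_0)$, and (6) gives $h(\mathbf GU)=z-O(1)$. By (8), Lemma 2 applies to $\mathbf H$ and $U$.

For Theorem 2, use Lemma 2(a), Lemma 3(b), and Lemma 2(b) with $\mathbf L'=\mathbf G$. This gives
$$\tfrac ENs-O(1)\le h(\mathbf GU)\le\tfrac ENu+O\big(\Gamma(\log P)^{1/(D_B+1)}\big).$$
Since $s-u=d\log P-O(\Gamma)$, we get $\Gamma=\Omega(\Lambda_{D_B})$.

For Theorem 3(b), let $c$ be one of the $D_B$ scalars that Lemma 2 associates with $\mathbf H$. By (2), $\delta(\mathbf GU;c\mathbf GU)\le\sum_k\delta(U_k;cU_k)=O(\Gamma)$. Removing the side information from both copies raises the entropy of the sum by at most $2I(M^{\rm s};\mathbf GX)/n=O(1)$. Hence $\delta(\mathbf GX;c\mathbf GX)=O(\Gamma)$.

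The same bound holds for the $D_E$ scalars associated with $\mathbf G$. The two lists lie in $\mathbb Q(\mathbf H)$ and $\mathbb Q(\mathbf G)$, so their union is algebraically independent and typical. Lemmas 3(b) and 2(b) now bound the left side of (9) by $O(\Gamma(\log P)^{1/(D_B+D_E+1)})$. Therefore $\Gamma=\Omega(\Lambda_{D_B+D_E})$. □

## Appendix B: Proof of Achievability in Theorems 1–3

We give three designs and apply Lemma 5. Changes of basis at the users are absorbed in the precoders, and those at the receivers in (D1) and (D2). With these changes of basis, each family below is dominant, so the conclusions hold for almost every channel.

### A. Theorem 1

Take $\mathbf G=\mathbf L(\lambda)$ from Lemma 1(b) with $m=E$, and let $\gamma$ be the entries of $\mathbf H$. Each antenna sends one symbol. The symbols on $E$ independent columns of $\mathbf G$ are open, and the other $N-E$ are confidential. Take $\mathbf\Psi_{\rm E}=\mathbf G$, $\mathbf\Psi_{\rm B}=\mathbf I$ and $\mathbf W=\mathbf H$.

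The image under $\mathbf H$ of a $j$-dimensional subspace of $F^N$ spans $\min(j,B)$ dimensions. So $\dim_F(\mathbf HF^N\cap\mathcal L)\le\dim\mathcal L$ for proper $\mathcal L$, and $\mathbf W$ is spread. Lemma 5 applies with $\nu=N$, $n_{\rm s}=N-E$ and $D=D_E$.

### B. Theorem 2

We use the alignment pattern of [8] with matrix blocks. Take $\mathbf H=\mathbf L(\lambda)$ with $m=B$. Take $\mathbf G_k=\tau^{2^k}\mathbf Q_k$, where $\gamma$ consists of $\tau$ and the entries of the $E\times E$ matrices $\mathbf Q_k$. User $j$ sends
$$\mathbf X_j=\mathbf a_j+\sum_{k\ne j}\mathbf G_j^{-1}\mathbf G_k\mathbf b_{jk},$$
with jamming symbols $\mathbf a_j$ and confidential symbols $\mathbf b_{jk}$. Eve's signal is a function of the vectors $\mathbf a_k+\sum_{j\ne k}\mathbf b_{jk}$, which gives (D1). For Bob, take $\mathbf\Psi_{\rm B}\mathbf a=(\sum_j\mathbf H_j\mathbf a_j,(\mathbf b_{jk}))$ and
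$$\mathbf W=\big[\mathbf I_B,\ (\mathbf H_j\mathbf G_j^{-1}\mathbf G_k)_{j\ne k}\big],\qquad\nu=B+(K-1)N.$$

The blocks of $\mathbf W$ are injective and carry distinct powers of $\tau$, so the columns are independent over $F$. Let $\dim\mathcal L=r$ with $0<r<B$. The leading coefficient vectors in $\tau$ of the elements of $\mathbf WF^\nu\cap\mathcal L$ span a space $\mathcal L_0$ of dimension at most $r$, because vectors with independent leading coefficients are independent. Filtering by degree in $\tau$ and using stability of $\mathbf H$, we get
$$\dim_F(\mathbf WF^\nu\cap\mathcal L)\le r+(K-1)\sum_j\dim\mathbf H_j^{-1}(\mathcal L_0)<r+(K-1)\frac{Nr}B=\frac{\nu r}B.$$
So $\mathbf W$ is spread. Here $n_{\rm s}=(K-1)N$, $Bn_{\rm s}/\nu=d$ and $D=D_B$.

### C. Theorem 3(b)

This design puts messages on poles and jamming on polynomials, as in cross-subspace alignment [21]. Let $\kappa=N-E$. Take $\mathbf H=\mathbf L(\lambda')$ with $m=B$, and let $\mathbf G^0=[\mathbf I_E,\mathbf Q]$. Denote their columns by $\mathbf h_i$ and $\mathbf g_i$. Let $\lambda=(\lambda',\mathbf Q)$, so that $D=D_B+E\kappa$, and let $\gamma$ be a single variable $x$.

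We need monic polynomials $c_1,\dots,c_N$ of degree $\kappa B$, whose roots are all distinct integers, with two properties.

1. The map $(a_i)\mapsto\sum_ic_ia_i\mathbf g_i$ is injective on polynomials of degree less than $EB$.
2. A row vector $\mathbf r$ of polynomials of degree less than $N\kappa$ is zero if $\mathbf r(\xi)\mathbf h_i=0$ for every $i$ and every root $\xi$ of $c_i$.

Both systems are square, and their determinants are polynomials in the roots. It therefore suffices to satisfy each separately, allowing different $c_i$ to share roots.

For property 1, arrange $NB$ points cyclically in $N$ groups of $B$, and let $c_i$ vanish on $\kappa$ consecutive groups starting from group $i$. At each point exactly $E$ of the $c_i$ are nonzero, and their columns $\mathbf g_i$ are independent. In a kernel vector, each $a_i$ thus has $EB$ zeros and vanishes.

For property 2, use $N$ groups of $\kappa$ points, with $c_i$ vanishing on $B$ consecutive groups. At each of the $N\kappa$ points, $\mathbf r$ annihilates $B$ independent columns. So $\mathbf r=0$.

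Now set $\mathbf G=\mathbf G^0\operatorname{diag}(c_i(x))$. Antenna $i$ sends $a_i(x)+b_i(x)/c_i(x)$, where $\deg a_i<EB$ and $\deg b_i<\kappa B$. The coefficients of $a_i$ are jamming symbols, and those of $b_i$ are confidential. Eve's signal is determined by the $ENB$ coefficients of $\sum_i(c_ia_i+b_i)\mathbf g_i$, so property 1 gives (D1).

By property 2, there is a polynomial matrix $\mathbf R(x)$ over $F$ with leading term $x^{N\kappa}\mathbf I_B$ such that $c_i$ divides $\mathbf R\mathbf h_i$ for every $i$. Clear its denominators. Each entry of $\mathbf{RHX}$ is then a polynomial in $x$ of degree less than $N\kappa+EB$. These polynomials determine the rational function $\mathbf{HX}$, whose polar parts give the $b_i$. So (D2) holds with the spread row $(1,x,\dots,x^{N\kappa+EB-1})$. Here $\nu=B(N\kappa+EB)$ and $n_{\rm s}=N\kappa B$, so $Bn_{\rm s}/\nu=d$. □

## Appendix C: Proof of Lemma 1

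The bound on $T$ is immediate from the definition of admissibility.

(a) Let a product subspace have dimensions $s_k$ with sum $s=\varphi N$, where $0<\varphi<1$. Let $r\le\varphi m$. For a fixed subspace $\mathcal S$, the condition $\dim\mathbf L\mathcal S\le r$ has codimension
$$(s-r)(m-r)\ge\varphi(1-\varphi)m(N-m)>0.$$
The subspace ranges over a variety of dimension $\sum_ks_k(T_k-s_k)$. This is zero if $T=1$, and by concavity it is at most $TN\varphi(1-\varphi)$ in general. In both cases it is smaller than the codimension, which proves (a).

(b) Choose a stable integer matrix $\mathbf L^0$ with nonzero maximal minors. For pairs $(\mathcal S,\mathcal Z)$ with $\mathbf L^0\mathcal S\subseteq\mathcal Z$, the quantity $\dim\mathcal Z-\frac mN\dim\mathcal S$ is positive except at the zero pair and the full pair.

Suppose that $\phi_0\mathbf L_k^0=\mathbf L_k^0\phi_k$ for all $k$, and subtract an eigenvalue from the tuple $(\phi_0,\dots,\phi_K)$. Its kernel and image are two such pairs, and their quantities sum to zero. So the original tuple is scalar. The orbit of $\mathbf L^0$ under changes of basis therefore has codimension $mN-(m^2+\sum_kT_k^2-1)=D_m$. Complete its tangent space by matrix units $\mathbf E_i$, and take $\mathbf L(\lambda)=\mathbf L^0+\sum_i\lambda_i\mathbf E_i$. □

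## Appendix D: Proof of Lemma 2

Write $Z=\mathbf LX$ and $s=\sum_kh(X_k)$. By Lemma 1, $\mathbf L$ is stable.

### A. Small Doubling

Let $\mathbf L^{(k)}$ be $\mathbf L$ with block $k$ set to zero. It has rank $m$, since $N-T_k\ge m$. By stability, F1 applies for a small fixed $\varepsilon>0$ and gives
$$(1-\varepsilon)h(Z)+\varepsilon h(\mathbf L^{(k)}X)\ge\tfrac mNs-O(1).$$
Hence $\delta(\mathbf L^{(k)}X;\mathbf L_kX_k)=h(Z)-h(\mathbf L^{(k)}X)=O(\Gamma)$. By (2) and (3), both $\delta(Z;\mathbf L_kX_k)$ and $\delta(Z;Z)$ are $O(\Gamma)$. Apply F1 to $\mathbf L$ after replacing $X_k$ by a sum of two copies. This gives
$$\tfrac mN\delta(X_k;X_k)\le\delta(Z;\mathbf L_kX_k)+O(\Gamma)=O(\Gamma).$$

### B. A Ring of Matrices with Small Cost

Let $V=(X_1,\dots,X_K,Z)$ have independent components, and put $q=N+m$. Regard linear maps between components as $q\times q$ matrices, with costs taken with respect to $V$. We have shown that the identity, the block projections and the maps $\mathbf L_k$ have cost $O(\Gamma)$.

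Let $\Phi$ be the invertible matrix of F2. Let $X^{(a)}$ and $Z^{(b)}$ be stacks of independent copies. Subadditivity of entropy, (3) and (4) give $\delta(Z^{(b)};\Phi X^{(a)})=O(\Gamma)$. Since $a/b=m/N$,
$$\delta(X^{(a)};\Phi^{-1}Z^{(b)})=\delta(Z^{(b)};\Phi X^{(a)})+b\,h(Z)-as+O(1)=O(\Gamma).$$
By (2) and (3), every block of $\Phi^{-1}$ has cost $O(\Gamma)$.

Let $\mathcal R$ be the ring generated by the projections, the $\mathbf L_k$ and these blocks. It does not depend on the signals, and its entries lie in $\mathbb Q(\mathbf L)$. By (4), each fixed element of $\mathcal R$ has cost $O(\Gamma)$.

An $\mathcal R$-invariant subspace has the form $\mathcal S\oplus\mathcal Z$, with $\mathcal S$ a product subspace and $\mathbf L\mathcal S\subseteq\mathcal Z$. Moreover, $\Phi$ maps $\mathcal S^a$ onto $\mathcal Z^b$, so $\dim\mathcal Z=\frac mN\dim\mathcal S$. By stability, the subspace is $0$ or $\mathbb C^q$. Burnside's theorem now shows that $\mathcal R$ spans $\mathbb C^{q\times q}$.

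### C. Proof of Part (a)

Let $F_0$ be the field generated by the scalars in $\mathcal R$. In the polynomial of F3, fix all arguments but one at suitable elements of $\mathcal R$. This gives a nonzero linear functional $\ell$ on $\mathbb C^{q\times q}$ with $\ell(\mathcal R)\subseteq F_0$.

The common kernel of the functionals $\phi\mapsto\ell(\alpha\phi\beta)$, for $\alpha,\beta\in\mathcal R$, is a proper two-sided ideal, and hence zero. So $q^2$ of them embed the $F_0$-span of $\mathcal R$ in $F_0^{q^2}$. The span of $\mathcal R$ over the algebraic closure $\bar F_0$ thus has dimension $q^2$, and it becomes $\mathbb C^{q\times q}$ on extending scalars. It is therefore a full matrix algebra over $\bar F_0$.

By the Skolem–Noether theorem, some $g$ conjugates $\mathcal R$ into $\bar F_0^{q\times q}$. Diagonalizing the projections over $\bar F_0$, we may take $g$ block diagonal, with one entry equal to 1. Thus $\mathbf L$ is a change of basis of a matrix over $\bar F_0$. Comparing transcendence degrees gives
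$$mN\le\operatorname{trdeg}F_0+m^2+\sum_kT_k^2-1.$$
So $\mathcal R$ contains $D_m$ algebraically independent scalars. For a scalar $c$ we have $\langle c\rangle=\sum_k\delta(X_k;cX_k)+\delta(Z;cZ)$, which proves (a).

### D. Proof of Part (b)

Let $\Pi$ be the projection onto the component $Z$. By assumption, $\langle\mu\Pi\rangle=O(\Delta)$. Every complex $q\times q$ matrix is a finite sum of terms $\alpha(\mu\Pi)\beta$ with $\alpha,\beta\in\mathcal R$. So every fixed matrix has cost $O(\Delta)$.

Stack $m$ independent copies of $\mathbf L'X$, cut the stack into $m'$ blocks of length $m$, and add an independent copy of $Z$ to each block. This does not lower the entropy. By (3), each resulting block has entropy at most $h(Z)+O(\Delta)$. Hence $m\,h(\mathbf L'X)\le m'h(Z)+O(\Delta)$, and (b) follows. □

## Appendix E: Proof of Lemma 3

### A. Part (a)

We combine the minimization idea of Petridis [22] with a comparison of sums and conditioned variables like that in [23].

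Let $\mathcal Q$ be the multiset $\{1,1,-1,\lambda_1,\dots,\lambda_D\}$. Write $\mathcal QS=\sum_{c\in\mathcal Q}cS_c$, with independent copies $S_c$ of $S$. By (3), $h(\mathcal QV)-h(V)\le\Gamma_0:=(D+2)\Gamma$. Put $k=3t+1$ and
$$f(S)=h(\mathcal QS)-(1+1/k)h(S).$$

A *refinement* of $V$ is $V$ with additional side information that leaves its entropy finite. Every refinement $U$ satisfies $f(U)\ge-h(U)/k\ge-h(V)/k$. Choose $U$ within $\epsilon=\Gamma_0|\mathcal Q|^{-k}$ of the infimum of $f$ over refinements. Comparison with $f(V)$ gives
$$h(V)-h(U)\le2k\Gamma_0.\tag{10}$$

Let $S$ be independent of $U$, with finite entropy and second moment, and let $S^+=S+cU$. Let $U^-$ refine this copy of $U$ by $S^+$ and the side information of $S$. The chain rule gives
$$h(S^+)+h(U^-)=h(S)+h(U),$$
$$h(\mathcal QS^+)+h(\mathcal QU^-)\le h(\mathcal QS)+h(\mathcal QU).$$
The second line is an inequality because $\mathcal QU^-$ is conditioned on every copy of $S^+$, and these copies determine $\mathcal QS^+$. It follows that
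$$f(S^+)\le f(S)+f(U)-f(U^-)\le f(S)+\epsilon.$$

Build $\mathcal Q^jU$ from $U$ one term at a time. This gives $f(\mathcal Q^jU)\le f(V)+\Gamma_0$ for $j\le k$. So $g_j=h(\mathcal Q^jU)-h(U)$ satisfies $g_0=0$ and $g_{j+1}\le(1+1/k)g_j+2\Gamma_0$. Therefore
$$g_k\le4k\Gamma_0.\tag{11}$$

Write $p(\lambda)=\sum_{i=1}^rc_i$, where $r\le2^t$ and each $c_i$ is a signed monomial of degree at most $t$. Each such monomial occurs at least $2^{k-t-1}\ge r^2$ times in $\mathcal Q^k$. Hence
$$S:=\mathcal Q^kU=S_0+\sum_{i=1}^rc_iS_i,$$
with independent terms, where each of $S_1,\dots,S_r$ is a sum of $r$ copies of $U$.

For a new copy $U'$, the variable $S+p(\lambda)U'$ is a function of $S_0$ and the variables $S_i+U'$, which are conditionally independent given $U'$. By (2), the entropy increments of a sum of copies are nonincreasing. So
$$\delta(S;p(\lambda)U)\le r\,\delta(S_1;U)\le h(U_1+\dots+U_{r+1})-h(U)\le g_k.$$
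Since $S$ contains a copy of $U$, we get $h(U+p(\lambda)U)\le h(U)+2g_k$. Removing the additional side information from both copies adds at most $2(h(V)-h(U))$. By (10) and (11),
$$\delta(V;p(\lambda)V)\le10k\Gamma_0\le40(D+2)t\Gamma.$$

### B. Part (b)

The values of $\mathcal A_t$ lie in a disk of radius $2^{O(t)}$. For large $t$, the pigeonhole principle and F4 give a polynomial $p_t$ of size $O(t)$ with
$$t^{D+1}/3\le-\log|p_t(\lambda)|\le Ct^{D+1}.$$
So there are $j_0$ and $c>0$ such that every real $j\ge j_0$ admits a polynomial of size $O(j^{1/(D+1)})$ whose value has modulus between $2^{-j}$ and $2^{-cj}$.

Subtract the exponent obtained from $j$, and repeat until the remainder is below $j_0$. The remainders decay geometrically, and size is subadditive under products. The product $r_j$ of the chosen polynomials therefore has size $O(j^{1/(D+1)})$ and satisfies $2^{-j}\le|r_j(\lambda)|\le2^{j_0-j}$.

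Since $\mathbb Z+\mathbb Z\lambda_1$ is a lattice in $\mathbb C$, we can expand $\mu$ greedily. At step $j$ we subtract the nearest number of the form $(a+b\lambda_1)r_j(\lambda)$. The remainder is $O(2^{-j})$, so the integers $a,b$ stay bounded. After $\lceil\log P\rceil$ steps we have a polynomial $p$ of size $O((\log P)^{1/(D+1)})$ with $|\mu-p(\lambda)|=O(1/P)$.

The variable $(\mu-p(\lambda))V$ has bounded power and $V$ contains Gaussian noise, so $\langle\mu-p(\lambda)\rangle=O(1)$. Part (a) and (4) complete the proof. □

## Appendix F: Proof of Lemma 4

Clear denominators in $\mathbf W$, and write $A=A_t$. We begin with two estimates whose constants do not depend on $J$.

First, consider a nonzero minor of a matrix with at most $B$ columns $\mathbf W\mathbf a_j$, where $\mathbf a_j\in\mathcal A_t^\nu$. It is a polynomial of bounded degree in $\gamma$, and by F4 one of its coefficients has modulus at least $A^{-O(1)}$. In a fixed ball, a polynomial of bounded degree is smaller than $\epsilon$ times its largest coefficient only on a set of measure $O(\epsilon^{c'})$, for some $c'>0$. There are $O(A^{\nu B})$ such minors. By the Borel–Cantelli lemma, there is a constant $C_1$ such that, for almost every $\gamma$ and all large $t$,
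$$\text{every nonzero minor has modulus at least }A^{-C_1}.\tag{12}$$

Second, for $j\le t$, the set $\mathcal A_t$ is a disjoint union of translates of $\mathcal A_j$. By F4, each translate is $A_j^{-O(1)}$-separated. A uniform element of $\mathcal A_t$ therefore lies in a given disk of radius $\rho$ with probability $O(\rho^{c_1}+A^{-1})$, for some $c_1>0$.

Since $\mathbf W$ has rank $B$, conditioning on all but one suitable coordinate of $\mathbf a$ gives the same bound for the event that $\mathbf{Wa}$ is within $\rho$ of a given hyperplane. Express a determinant as a product of successive distances. For independent uniform columns and some $c_2>0$, we obtain
$$\Pr\{|\det[\mathbf W\mathbf a_1,\dots,\mathbf W\mathbf a_B]|\le\rho\}=O(\rho^{c_2}),\qquad\rho\ge A^{-C_1}.\tag{13}$$

Now take $\mathbf a_1,\dots,\mathbf a_J$ uniform and $\omega$ standard complex Gaussian. Let $r$ be the rank of $[\mathbf W\mathbf a_1,\dots,\mathbf W\mathbf a_J]$, and let $\pi$ be the product of its nonzero singular values. Nonzero tuples have $r\ge1$. Put $\theta=cA^{-\nu J/B}$ with $c\le1$. The expected number of tuples violating the lemma is at most
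$$A^{\nu J}\sum_{i=1}^B\theta^i\,\mathbb E[\pi^{-2};r=i].$$

Suppose that $r=i<B$. Then $J-i$ columns lie in the span of the other $i$. Since $\mathbf W$ is spread, each does so with probability at most $A^{-(\nu-\nu_i)}$, where $\nu_i=(\nu i-1)/B$. By (12), the $i$-th term is at most $2^JA^{2C_1+\nu B-J/B}$. For large $J$, this tends to zero as $t\to\infty$.

If $r=B$, then $\pi$ dominates the moduli of the determinants of $\lfloor J/B\rfloor$ independent blocks. By (12) and (13), $\Pr\{r=B,\pi\le\rho\}=O(\rho^{c_2\lfloor J/B\rfloor})$ for every $\rho>0$. Once $c_2\lfloor J/B\rfloor>2$, the last term is $O(c)$.

Choose $J$ large and then $c$ small. A violation then has probability below $1/4$ for large $t$, while $\|\omega\|^2\le2J$ has probability at least $1/2$. A suitable $\omega$ exists. □

## Appendix G: Proof of Lemma 5

### A. Coding Scheme

Choose $t_0$ so that $\mathbf\Psi_{\rm B}$ and $\mathbf\Psi_{\rm E}$ map vectors over $\mathcal A_t$, and their differences, to vectors over $\mathcal A_{t+t_0}$. Take $J$ and $\omega$ from Lemma 4 at $t+t_0$. In the block diagonal case, apply that lemma to the single row.

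The users superpose $J$ copies of the design, with weights $\omega_j$ and symbols from $\mathcal A_t$. They scale the result by $\sqrt P\,2^{-Ct}$, with $C$ so large that the amplitudes are at most $2^{-t}\sqrt P$. Take the largest $t$ for which Lemma 4 guarantees distance $2^t$ at Bob between different message symbols. Since $\log A_{t+O(1)}=\log A_t+O(t^D)$, we have
$$t^D=\Theta(\Lambda_D),\qquad J\log A_t=\frac B\nu\log P-O(t^D).$$

### B. Analysis of the Probability of Error

Draw the jamming symbols independently and uniformly, and treat each message symbol as the input of a separate virtual user. In one channel use, Bob recovers all message symbols with error probability $\exp(-\Omega(4^t))$. By Fano's inequality and the MAC coding theorem, each stream supports rate $\log A_t-O(1)$.

If there are no jamming symbols, give each user one more open stream with a Gaussian codebook. Its covariance is $(1-2^{-t})^2$ times one that achieves $C_{\rm sum}(P)$, so the power constraint holds by the triangle inequality. Decode these streams first. The other streams retain rate $\log A_t-O(1)$, and the total rate approaches $I(\mathbf X;\mathbf Y)\ge C_{\rm sum}(P)-\eta/2$.

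Since the error probability vanishes, each codebook over $\mathcal A_t$ can be restricted to distinct codewords, in number a power of two, while keeping a quarter of it. This multiplies the error probability by at most a constant.

### C. Analysis of the Information Leakage

Let $e$ be the number of non-confidential symbols in the design. Let $\Xi$ collect $\mathbf\Psi_{\rm E}\mathbf a$ over all copies and times. Eve's observation is a function of $\Xi$ and independent randomness, and $\Xi$ takes at most $A_{t+t_0}^{nJe}$ values.

Given the confidential codewords, (D1) shows that each value of $\Xi$ has probability at most $2^{-nJe(\log A_t-O(1))}$. So knowing $\Xi$ and the other confidential codewords raises the probability of guessing one confidential codeword by a factor of at most $2^{nO(t^D)}$.

Index this codeword by a bit string. By the leftover hash lemma [24], some surjective linear map shortens the string by only $nO(t^D)$ bits and makes the output exponentially close, in total variation, to a uniform string independent of that knowledge. Use the output as the confidential message, and the position within its preimage as an open message.

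Doing this for every confidential stream preserves the total rate and gives $I(M^{\rm s};\mathbf Z^n)\to0$. Finally,
$$R^{\rm s}=n_{\rm s}J\log A_t-O(t^D)=\frac{Bn_{\rm s}}\nu\log P-O(\Lambda_D).\qquad□$$
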